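# Undecidable Descents Of Continuous Deformation Algorithms On Cubical Grids For Quadratic Stationary Point Problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the path of the continuous deformation algorithm for the stationary point problem when the polytope is a cube and the map is quadratic with rational coefficients. Each level carries a cubical grid, the grids are refined by a constant integer factor, and each simplex between two levels has grid points as vertices and lies over one cube of the coarser grid. Our results hold for every such triangulation on which the algorithm is defined. In a suitable fixed dimension it is undecidable whether the path returns to level 0, and also to which stationary point it converges, even for maps with exactly two stationary points. When the dimension $n$ may grow, determining the limit is EXPSPACE-hard for maps with exactly three stationary points, all nondegenerate, and the path may return to level 0 from a height exponential in $n$. For $n=4,7,10,\ldots$ we also give one quadratic map with a unique stationary point on which at least $(c/\varepsilon)^{(n-1)/6}$ pivots are needed to reach a small grid size $\varepsilon$.

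## 1. Introduction

A stationary point of a continuous map $f$ from a polytope $K\subset R^n$ into $R^n$ is a point $x\in K$ satisfying

$$(x'-x)\cdot f(x)\le 0\quad\text{for all}\quad x'\in K. \tag{1.1}$$

Simplicial algorithms solve this problem for a piecewise linear approximation of $f$. In the continuous deformation algorithms of Eaves [5] and Eaves and Saigal [7], finer and finer approximations are placed on the levels $0,1,2,\ldots$ of one triangulation, and a single path of approximate solutions is followed through all of them. Van der Laan and Talman [12] and Shamir [19] made any integer refinement factor available. Dai and Yamamoto [4] brought the method to polytopes, using the variable dimension algorithm of Talman and Yamamoto [20] on level 0.

The path need not rise steadily. It may come back to level 0 and leave it at another approximate solution. This is the main practical difficulty in [4], since the lower levels have to be kept in case of a descent. One would like to know when they can be discarded, where the path will end, and how many pivots it takes. For an affine map all levels carry the same approximation, and nothing is gained by going up. Close to a regular solution of a smooth map the path is well understood, see Saigal [18]. For polynomial maps one may hope for complete answers, because the stationary points of a polynomial homotopy form a semialgebraic set, whose connected components can be computed [2].

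In this paper we show that this hope fails for degree two. Let $K$ be a cube. Let the triangulation have its vertices on cubical grids refined by a constant integer factor, with each simplex lying over one cube of the coarser grid. We prove the following for quadratic maps with rational coefficients.

* In a fixed dimension, and with only one constant term of $f$ varying, it is undecidable whether the path returns to level 0, and which of the two stationary points is its limit. No computable function bounds the height from which it returns (Theorem 5.2).
* In variable dimension, determining the limit is EXPSPACE-hard for maps with exactly three stationary points, all nondegenerate (Theorem 5.3).
* For $n=4,7,10,\ldots$, one map with a unique stationary point forces $(c/\varepsilon)^{(n-1)/6}$ pivots at every small grid size $\varepsilon$ (Theorem 3.3).

The maps depend on the refinement factor but not on the triangulation. Hence a better choice of the simplices between two levels cannot remove these phenomena.

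The closest earlier result is that of Goldberg, Papadimitriou and Savani [9]. They proved that finding the solution selected by a homotopy method is PSPACE-complete, for maps given by circuits and for bimatrix games. Orevkov [17] and Baigger [1] constructed computable continuous maps without computable fixed points. Hirsch, Papadimitriou and Vavasis [10] proved lower bounds of order $\varepsilon^{-(n-2)}$ with Lipschitz maps depending on $\varepsilon$, and Todd [22] gave affine problems on which piecewise linear homotopy paths are exponentially long in $n$. Undecidability is also known for the orbits of dynamical systems, see Moore [16] and, for polynomial systems, Bell [3] and Korda [11]. In our examples the stationary points are known in closed form, and the computation is carried out by the interpolation error.

Section 2 describes the algorithm and this error. In Section 3 we amplify the error and obtain the bound on pivots. In Section 4 we make the path follow a counter machine, and in Section 5 we prove the two main theorems.

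## 2. Preliminaries

In this section we fix the class of triangulations, recall the path of [4], and estimate the interpolation error of a quadratic polynomial.

Let $K=[-2,2]^n$ and let the starting point be the origin. Condition (1.1) then says that $f_j(x)\ge0$ whenever $x_j>-2$, and $f_j(x)\le0$ whenever $x_j<2$. A stationary point is *nondegenerate* if $f_j(x)\neq0$ for all $j$ with $|x_j|=2$, and the Jacobian matrix restricted to the other indices is nonsingular.

We fix an integer $r\ge2$ and put $h_l=r^{-l}$. We call $K\times\{l\}$ level $l$ and $K\times[l,l+1]$ slab $l$. When dealing with slab $l$ we write $h$ for $h_l$. We use the maximum norm and write $a^{\pm}=\max(\pm a,0)$. The positive constants $c$, $C$ and those in $O(\cdot)$ never depend on $l$ or on the triangulation.

ASSUMPTION. $T$ is a triangulation of $K\times[0,\infty)$ such that

(i) each vertex has the form $(x,l)$ with $l$ an integer and $x\in h_lZ^n$,

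(ii) each simplex lies in a slab, and each simplex lying in slab $l$ projects into one cube of the grid $h_lZ^n$,

(iii) as required in [4], $T$ triangulates $Q\times[0,\infty)$ whenever $Q$ is the convex hull of the origin and a proper face of $K$.

For $r=2$ an example is Todd's triangulation $J_3$ [21]. For any $r$ one may put the Union Jack triangulation of grid size $h_l$ on level $l$, and triangulate the prisms over its simplices by pulling their bottom vertices in a fixed order.

For a function $P$ on $K$, let $[P]$ be the function on $K\times[0,\infty)$ that is affine on each simplex and equals $P(x)$ at each vertex $(x,l)$.

DEFINITION 2.1. A point $(x,t)$ is a *solution* if $x$ is a stationary point of $[f](\cdot,t)$ on $K$. We call $t$ its height.

THEOREM 2.1. Suppose that the origin is not a stationary point and that zero is a regular value of the piecewise linear system of [4]. Then the algorithm follows a path without self-intersections, which starts at $(0,0)$ and along which $t\to\infty$. Each pivot traverses a segment in one simplex. The path consists alternately of arcs of two kinds:

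(1) arcs in level 0, on which $x$ is a stationary point of $[f](\cdot,0)$ on $\theta K$ for some $\theta\in[0,1]$,

(2) arcs of solutions.

Proof. See [4, Theorem 3.1.3 and Section 3.2]. □

Arcs of the first kind are traced by the variable dimension algorithm. We say that the path *returns to level 0* if it has more than one of them.

If zero is not a regular value, ties are broken by the usual lexicographic rule [6]. Each finite part of the pivot sequence is then the one for $f-(\eta,\eta^2,\ldots,\eta^n)$ with any sufficiently small $\eta>0$, and the path is the limit as $\eta\to0$. It has all the properties in Theorem 2.1, except that it may intersect itself. In either case the cluster points of $x$ along the path are stationary points of $f$.

For a coordinate $u$ we put $V(u)=[u^2]-u^2$. Let $\varphi$ be the function of period one with $\varphi(a)=a(1-a)$ on $[0,1]$.

LEMMA 2.2. At a point $(x,t)$ of slab $l$ the following hold for any coordinates $u$ and $u'$.

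(1) $|[uu']-uu'|\le h^2/4$.

(2) $\operatorname{dist}(u,h_{l+1}Z)^2\le V(u)\le h\operatorname{dist}(u,hZ)$.

(3) $V(u)\ge(l+1-t)\operatorname{dist}(u,hZ)^2$.

(4) $|V(u)-h_m^2\varphi(u/h_m)|\le3h^2|t-m|$ for $m=l,\,l+1$.

Proof. Choose a vertex of a simplex containing $(x,t)$ at random, with the barycentric coordinates as probabilities, and let $U$ be its coordinate corresponding to $u$. Then $U$ has mean $u$ and variance $V(u)$, and $[uu']-uu'$ is a covariance. By (ii), $U$ lies in an interval $[a,a+h]$ with $a\in hZ$, so that $V(u)\le(u-a)(a+h-u)$. This gives (1) and the upper bound in (2). The lower bounds in (2) and (3) hold because $U\in h_{l+1}Z$ always, and $U\in hZ$ with probability at least $l+1-t$.

For (4), let $\eta=|t-m|$. The case $\eta=1$ is trivial. Otherwise, conditioning on the vertex being on level $m$ changes the mean by at most $\eta h$ and the variance by at most $2\eta h^2$. The conditioned variable takes at most two adjacent values of $h_mZ$, so its variance is $h_m^2\varphi(\cdot/h_m)$ evaluated at its mean. This function has Lipschitz constant at most $h$. □

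In particular, on a level $[u^2]$ is the piecewise linear interpolant of $u^2$ and depends on $u$ alone.

## 3. Amplifying The Interpolation Error

In this section we introduce the parts from which our maps are assembled, and use them to produce a long path. We describe a map by listing its variables together with their components of $f$.

DEFINITION 3.1. Let $P$ be a polynomial of degree at most two. A variable $u\in[-2,2]$ is a *copy* of $P$ if its component is $P-u$. A variable $u\in[0,4]$, which is a coordinate of $K$ plus 2, is a *root* of $P$ if its component is $P-\delta-u^2$. We then write $u=\rho(P)$, and we put $\rho^2(P)=\rho(\rho(P))$ and so on.

In this section $\delta=0$. Later $\delta$ will be a variable which is nonnegative at all solutions.

LEMMA 3.1. At a solution, a copy of $P$ is the point of $[-2,2]$ nearest to $[P]$. A root $u=\rho(P)$ vanishes if and only if $[P]\le\delta$, and $u^2\le[P]^+$. If $[P]<16$, then

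$$u(u+h)\ge[P]-\delta, \tag{3.1}$$

and if moreover $\delta\le h^2$, then

$$\big|u-\sqrt{[P]^+}\big|\le2h. \tag{3.2}$$

Proof. The statement on copies is the stationarity condition. For a root, the number $[P]-\delta-u^2-V(u)$ is nonnegative if $u>0$ and nonpositive if $u<4$. Now use $0\le V(u)\le\min(hu,h^2/4)$. □

All our maps contain the following clock. Let $p=r^2+1$, let $x_1$ and $x_2$ be copies of the constants $1/p$ and $r/p$, and put

$$q_1=x_1^2-1/p^2,\qquad q_2=x_2^2-r^2/p^2.$$

These polynomials vanish at the stationary points of $f$, while $[q_j]=V(x_j)$ at a solution. With $s_1=4p/(r-1)^2$, we define at each solution

$$\beta=\frac{\sqrt{[q_1]+[q_2]}}{h},\qquad s=s_1\,\frac{[q_1]-[q_2]}{[q_1]+[q_2]}. \tag{3.3}$$

LEMMA 3.2. We have $1/(rp)\le\beta\le1$. The continuous function $s$ equals $-4$ on even levels and $4$ on odd levels. There is $\tau_0\in(0,1)$, depending only on $r$, such that $|s|\le3$ implies $l+1-t\ge\tau_0$ in slab $l$.

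Proof. Since $r$ and $p$ are coprime, $x_1$ and $x_2$ are at distance at least $h/(rp)$ from $h_{l+1}Z$. Lemma 2.2 gives the bounds on $\beta$.

We have $r^2\equiv-1\pmod p$. Hence on an even level $m$,

$$([q_1],[q_2])=h_m^2\,p^{-2}\,\big(r^2,\ r(p-r)\big),$$

and on an odd level the two entries are exchanged. This gives $s=\mp4$. Finally Lemma 2.2 (4) and the lower bound on $\beta$ yield $|s|\ge4-O(l+1-t)$. □

The clock already shows that the path need not converge. If we add a third variable with component $q_1-q_2$, it equals $-2$ at the solutions on even levels and $2$ at those on odd levels.

THEOREM 3.3. Let $n=3m+4$ with $m\ge0$. There is a quadratic map with rational coefficients and a unique stationary point such that, for every $T$ satisfying the Assumption and every $l\ge l_0$, the algorithm makes at least $(c\,r^l)^{(n-1)/6}$ pivots in slab $l$. Here $c>0$ and $l_0$ depend only on $r$.

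Proof. To the clock we add $a_0=\rho(q_1-q_2)$ and $u_0=\rho(a_0)$. For $j=1,\ldots,m$ we add a copy $b_j$ of $u_{j-1}/(2r)$ and the roots

$$a_j=\rho\big(b_j^2-u_{j-1}^2/(4r^2)\big),\qquad u_j=\rho(a_j).$$

At a stationary point of $f$ the added variables vanish one after another. Hence the stationary point is unique.

Consider a solution in slab $l$, and let $P_j$ be the polynomial of which $a_j$ is the root. If $[P_j]\le0$, then $u_j=0$. If $[P_j]\ge ch^2$, then $a_j\ge c'h$ by (3.1), and $u_j\ge c_1\sqrt h$ by (3.2) when $l$ is large. For $j=0$ these two cases occur on the even and the odd level bounding the slab. For $j\ge1$ we have

$$[P_j]=V(b_j)-V(u_{j-1})/(4r^2).$$

By Lemma 2.2 this is nonpositive when $b_j\in hZ$, and at least $3h^2/(16r^2)$ when $b_j\in hZ+h/(2r)$.

Call an arc of solutions in the slab a sweep of $u_j$ if it contains a point with $u_j=0$ and a point with $u_j\ge c_1\sqrt h$. The path contains a sweep of $u_0$. During a sweep of $u_{j-1}$, the variable $b_j$ crosses at least $N=\lfloor c_1/(2r\sqrt h)\rfloor$ intervals of the grid $hZ$ on nonoverlapping arcs, and each of these arcs is a sweep of $u_j$. The total variation of $u_m$ in the slab is therefore at least $N^mc_1\sqrt h$. One pivot changes $u_m$ by at most $h$. So there are at least $(c/h)^{(m+1)/2}$ pivots, and $(m+1)/2=(n-1)/6$. □

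## 4. Making The Path Follow A Computation

In this section we show that the interpolation error can imitate a prescribed vector field on the scale of the grid. We then construct a field whose approximate zeros run through the computations of a counter machine. From now on the constants may depend on this field and machine.

### 4.1. Realizing a Prescribed Field

Our maps will depend on two numbers $\lambda,\gamma\in[0,1/4]$, which are supplied as follows. A *chain* is a sequence of variables, each a copy of a rational constant in $[0,1/4]$, or of $u^2$ or $u^2/2$ for an earlier member $u$. Let $\bar u$ be the value of a member $u$ at the stationary points of $f$. At a solution we have $\bar u\le u\le1/4$, and also

$$u\le\bar u+h^2\quad\text{if}\quad l\ge1. \tag{4.1.1}$$

Both follow by induction. The first uses $u^2\le[u^2]\le u$ on $[0,1]$, and the second uses $(2\bar u+h^2)h^2+h^2/4\le h^2$.

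We take a chain with members $x_\lambda$ and $x_\gamma$ whose exact values are $\lambda$ and $\gamma$. No constant below depends on the chain, or on $\lambda$ and $\gamma$. Let $\delta$ be obtained from $x_\gamma$ by four more squarings.

We call slab $l$ a *working slab* if $l\ge l_0$ and $\gamma\le h^{1/4}$, where $l_0$ is a constant that we increase finitely many times. Since $[u^2]\le u(u+h)$ for $u\ge0$, we have $\delta=O(h^3)$ at the solutions in a working slab. Thus (3.2) applies there.

Put $q_0=s_1(q_1-q_2)+\frac72(q_1+q_2)$, so that $[q_0]=(s+\frac72)\beta^2h^2$ at a solution, and add the roots

$$\Lambda_1=\rho(q_0),\qquad\Lambda_2=\rho(\Lambda_1+q_0),\qquad\Lambda=\rho(\Lambda_2+q_0).$$

By Lemma 3.1,

$$\Lambda\le Ch^{1/4}\ \text{ at all solutions},\qquad\Lambda\ge ch^{1/4}\ \text{ at those with }|s|\le3\text{ in a working slab}. \tag{4.1.2}$$

Next come *position variables* $\xi_1,\ldots,\xi_D\in[-2,2]$ with components $\Lambda G_j-\xi_j$. The $G_j$ are linear forms in variables to be introduced after the $\xi_j$. Whatever these forms are, (4.1.2) gives $\xi_j=O(h^{1/4})$. So for large $l$ the solutions satisfy

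$$\xi_j=\Lambda G_j+O(h^2). \tag{4.1.3}$$

The fields we can imitate are the continuous functions on the compact space

$$Y=[-\infty,\infty]^D\times(R/Z)^D\times[-s_1,s_1]\times[0,\infty],$$

whose points we write as $(\zeta,\bar\zeta,s,\vartheta)$.

LEMMA 4.1.1. Let $F=(F_0,\ldots,F_D):Y\to R^{D+1}$ be continuous and constant on the set where $|s|\ge3$, and let $\epsilon>0$. There are an integer $k\ge1$, a finite sequence of copies and roots, and rational linear forms $G_0,\ldots,G_D$ in these variables, with the following properties for a suitable $l_0$.

(1) Each new variable is a copy or a root of a rational linear combination of $1$, earlier variables and their squares.

(2) At a stationary point of $f$ with $\xi=0$, the polynomial $P$ of each new root $\rho(P)$ vanishes, and each new copy lies in $(-2,2)$.

(3) At each solution in a working slab, with $\zeta=\xi/(kh)$ and $\mu=(k\beta h)^{1/4}$,

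$$\big|G_j/\mu-F_j(\zeta,\ \zeta\bmod1,\ s,\ \lambda^4\zeta_1^+)\big|\le\epsilon\quad\text{for}\quad j=0,\ldots,D.$$

Proof. We first show that the rough information in Lemma 2.2 nearly determines the value of $F$.

Let $J$ be a positive integer. A *record* consists of a point $(\zeta,\bar\zeta,s,\vartheta)$ of $Y$, a number $\beta\in[1/(rp),1]$, and numbers $\nu_{ja}\in[0,1]$ for $1\le j\le D$ and $0\le a\le J^2$. If $|s|<3$, we require

$$\tau_0\Delta_{ja}^2\le\nu_{ja}\le\Delta_{ja},\quad\text{where}\quad\Delta_{ja}=\operatorname{dist}(\bar\zeta_j+a\beta/J,\ Z). \tag{4.1.4}$$

The records form a compact set. The *reading* of a record is the vector $\omega$ with entries

$$\Big(\frac{1+s/s_1}{2}\Big)^{1/8},\quad\Big(\frac{\nu_{ja}}{\beta^2}\Big)^{1/8},\quad\min\Big\{J,\Big(\frac{\zeta_j^\pm}{\beta}\Big)^{1/4}\Big\},\quad\min\Big\{J,\Big(\frac{\vartheta}{\beta}\Big)^{1/4}\Big\}.$$

It is a continuous function of the record.

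We claim that for large $J$ the values of $F$ at two records with the same reading differ by less than $\epsilon/4$. Otherwise take pairs violating this with $J\to\infty$, and pass to limits $(\zeta,\bar\zeta,s,\vartheta,\beta)$ and $(\zeta',\bar\zeta',s',\vartheta',\beta')$, at which $F$ takes different values. The first entry of the reading gives $s=s'$, and so $|s|<3$.

For a real $b\ge0$ choose $a$ with $a/J\to b$. By (4.1.4), $\bar\zeta_j+b\beta\in Z$ if and only if $\nu_{ja}\to0$. The same holds for the second record, and $\nu_{ja}\to0$ if and only if $\nu'_{ja}\to0$. The two arithmetic progressions

$$\{b\ge0\mid\bar\zeta_j+b\beta\in Z\}\quad\text{and}\quad\{b\ge0\mid\bar\zeta'_j+b\beta'\in Z\}$$

therefore coincide. Hence $\beta=\beta'$ and $\bar\zeta=\bar\zeta'$. The remaining entries now give $\zeta=\zeta'$ and $\vartheta=\vartheta'$, a contradiction.

Fix such a $J$. By compactness the claim remains true for records whose readings are sufficiently close. A partition of unity then gives a continuous function of the reading which is within $\epsilon/4$ of $F$. By the lattice form of the Stone-Weierstrass theorem there is a map $L$, whose components are built from rational affine functions by maxima and minima, such that $\|L(\omega)-F\|\le\epsilon/2$ at every record.

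Multiply each constant term in $L$ by a new argument $u_0$. We obtain a positively homogeneous Lipschitz map $\hat L(u_0,u)$ with $\hat L(1,\omega)=L(\omega)$.

We now measure the reading. Let $o=\rho(k^2(q_1+q_2))$. Let $b_{ja}$ be a copy of $\xi_j+(a/J)o$, and let $b'_{ja}$ be a copy of $b_{ja}/k$. Put

$$u_0=\rho^2(o),\qquad u_s=\rho^3(k^2q_1),\qquad u_{ja}=\rho^3\big(k^2b_{ja}'^{\,2}-b_{ja}^2\big),\qquad u_{j\pm}=\rho^2(\pm\xi_j).$$

Let $b_\pm$ be copies of $(x_\lambda\pm u_{1+})/2$, and let $u_\lambda$ be a copy of $b_+^2-b_-^2$. Write

$$u=\big(u_s,\ u_{ja},\ \min\{Ju_0,u_{j\pm}\},\ \min\{Ju_0,u_\lambda\}\big).$$

Then $\hat L(u_0,u)$ is obtained from our variables by rational linear combinations and absolute values. Working from the inside, we replace each absolute value $|P|$ by $\rho(b^2)$, where $b$ is a new copy of $P$. This turns $\hat L(u_0,u)$ into a vector $G$ of linear forms. Properties (1) and (2) follow by going through the variables in order.

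Consider a solution in a working slab. As $l\to\infty$ we have $\xi\to0$. Hence by Lemma 3.1 all new variables tend to zero uniformly, except for $b_\pm$, which approach $\lambda/2$. So if $l_0$ is large in terms of $k$, each copy of $P$ equals $[P]$ and each root satisfies (3.2). In the rest of this proof the implied constants are independent of $k$.

We have $o=k\beta h+O(h)$, and so $b'_{ja}/h=\zeta_j+a\beta/J+O(1/k)$. By Lemmas 2.2 and 3.2, the numbers $V(b'_{ja})/h^2$ are within $O(1/k)$ of numbers $\nu_{ja}$ which form a record together with $(\zeta,\zeta\bmod1,s,\lambda^4\zeta_1^+)$ and $\beta$. Let $\omega$ be its reading. Since $kb'_{ja}=b_{ja}$,

$$[k^2b_{ja}'^{\,2}-b_{ja}^2]=k^2V(b'_{ja})+O(h^2).$$

If $[P]=(kh)^2a+O(h^2)$ with $a\ge0$, then three applications of (3.2) give

$$\rho^3(P)=(kh)^{1/4}a^{1/8}+O(h^{1/4})=\mu\big((a/\beta^2)^{1/8}+O(k^{-1/4})\big).$$

Similarly $u_{j\pm}=\mu(\zeta_j^\pm/\beta)^{1/4}+O(\sqrt h)$, and $u_\lambda=\lambda u_{1+}+O(h^2)$ by (4.1.1). Thus $(u_0,u)/\mu$ is as close to $(1,\omega)$ as we wish when $k$ is large.

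Finally each absolute value is evaluated with error $O(h)$, so that $G=\hat L(u_0,u)+O(h)$. Choosing first $k$ and then $l_0$, we obtain (3). □

### 4.2. A Field Which Follows a Counter Machine

A counter machine $\mathcal M$ has finitely many states and nonnegative integer counters $c_1,c_2,\ldots,c_g$. A step is determined by the state and by which counters are zero, and it changes each counter by at most one. The halting state is numbered 0 and the initial state 1. On input $e$ the machine starts with $c_1=e$ and the other counters zero.

We assume that every step preserves $c_1+c_2$, and that $c_1=e$ when a computation on input $e$ halts. Any machine can be put in this form at the cost of $O(e+1)$ steps: it moves $c_1$ to $c_2$ and back while making a working copy of the input.

Let $\langle z\rangle_C$ denote the vector obtained by truncating each coordinate of $z$ to $[-C,C]$. The next lemma makes the machine reversible. It combines the tour of a configuration tree, as used by Lange, McKenzie and Tapp [13], with Fredkin's second order recurrence, see [14].

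LEMMA 4.2.1. For each machine $\mathcal M$ there are $d$, homeomorphisms $\Psi_s$ of $R^{2d}$ for $s\in R$, and $z^0\in Z^{2d}$ with the following properties, where $\Psi=\Psi_1$ and $z^m=\Psi^m(z^0)$ for $m\in Z$.

(1) $\Psi_s$ is the identity for $s\le-1$, and $\Psi_s^{-1}(z)-z$ is a continuous function of $\langle z\rangle_C$ and $\langle s\rangle_1$.

(2) $\Psi$ permutes $Z^{2d}$, and it is a translation on the ball of radius $1/3$ about each lattice point.

(3) The points $z^m$ are distinct and $z_1^m\ge0$. If $z_2^m=0$, then $\mathcal M$ halts on input $z_1^m$ within $\|z^m\|$ steps.

(4) If $\mathcal M$ halts on input $e$ within $N$ steps, there is $m\ge1$ with $z_1^m=e$ and $z_2^m=0$ such that $z^0,\ldots,z^m$ have norm $O(e+N)$.

Proof. Consider the graph whose vertices consist of a state, values of the counters, and two nonnegative integers $j$ and $j'$. If the state is not 0 and $j'>0$, join the vertex to the one obtained by making a step and replacing $(j,j')$ by $(j+1,j'-1)$. This graph is a forest.

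Let $I(e,N)$ be the initial configuration for input $e$ with $(j,j')=(0,N)$. Since $c_1+c_2$ and $j+j'$ are preserved, each tree contains at most one such vertex. All vertices in the tree of $I(e,N)$ lead in at most $N$ steps to the vertex at which the computation from $I(e,N)$ stops. So this tree is finite, its coordinates are $O(e+N+1)$, and only that last vertex can have state 0.

Now join $I(e,N)$ to $I(e+1,N-1)$ for $N\ge1$, and join $I(0,N)$ to $I(0,N+1)$. The component of $I(0,0)$ consists of the ray $I(0,0),I(0,1),\ldots$ with a finite tree attached at each vertex. The tree attached at $I(0,N')$ contains those $I(e,N)$ with $e+N=N'$.

The differences between adjacent vertices form a finite set. Order it so that the step down the ray comes first and the step up the ray last. This orders the edges at each vertex cyclically. A *dart* is a directed edge. Let $\pi$ send the dart from $u$ to $u'$ to the dart that follows its reverse in the cyclic order at $u'$. Then $\pi$ is a permutation of the darts. Starting from the only dart $a^0$ at $I(0,0)$, it goes up the ray, and it traverses all of each attached tree before proceeding.

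Encode a dart as a vector in $Z^d$ listing $c_1$, the state and the other entries of its first vertex, and the number of its difference. For a suitable $C$, the truncation $\langle a\rangle_C$ determines whether $a$ is a dart, and if so it determines the vectors $\pi^{\pm1}(a)-a$, which have norm at most $C$. Put

$$A(a)=\pi(a)+\pi^{-1}(a)-2a$$

for darts, put $A(a)=0$ for other lattice points, and put $S(a)=\langle a\rangle_C$. Extend $A$ and $S$ to continuous functions of the truncation on $R^d$ which are constant within distance $1/3$ of each lattice point.

With $\alpha=(1+\langle s\rangle_1)/2$, let $\Psi_s$ be the shear $(a,b)\mapsto(a,b+\alpha A(a))$ followed by the shear $(a,b)\mapsto(a+\alpha S(b),b)$. Then (1) and (2) hold. For a dart $a$,

$$\Psi\big(a,\ a-\pi^{-1}(a)\big)=\big(\pi(a),\ \pi(a)-a\big).$$

Hence $z^0=(a^0,a^0-\pi^{-1}(a^0))$ satisfies (3) and (4). □

We now embed this orbit in the zero set of a field, in the spirit of [9,10]. Let $\tilde z$ be $z$ minus a nearest lattice point, and let $\mathbf e$ be the first unit vector. Let $\chi\in[0,1]$ be a continuous function of $\|\tilde z\|$, equal to 1 for $\|\tilde z\|\le1/8$ and to 0 for $\|\tilde z\|\ge1/4$. Put

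$$B(z)=-\chi\tilde z-(1-\chi)\mathbf e.$$

This field is continuous and periodic, and $B\circ\Psi^{-1}=B$ by Lemma 4.2.1 (2). For $(z,y,s)\in R^{2d}\times R\times R$ define

$$F_z=\begin{cases}\langle z^0-z\rangle_1&\text{if } y\le-7/2,\\ B(z)&\text{if } -5/2\le y\le-1,\\ B(\Psi_s^{-1}(z))&\text{if } y\ge1,\end{cases}$$

and interpolate linearly in $y$ in the two gaps. Let $F_y=\langle g\rangle_1$, where

$$g=\max\Big\{-4-y,\ \ 2-\max(|y|,|s|),\ \ \min\big(-y,\ 1-|s|-16\|z-z^0\|\big)\Big\}. \tag{4.2.1}$$

For $z$ far from $z^0$, the zeros of $g$ in the $(y,s)$-plane form the line $y=-4$ and a separate square. For $z=z^0$ the line is cut open and joined to the square. A curve of zeros coming up the line is therefore led onto the square, and each circuit of the square applies $\Psi$ to $z$.

To make this precise, fix $\epsilon=1/200$. Let $Z(\kappa)$ be the set of $(z,y,s)$ with $|s|\le5/2$ such that

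$$\|(F_z,F_y)-\kappa'(z,y)\|\le\epsilon\quad\text{for some}\quad\kappa'\in[0,\kappa].$$

LEMMA 4.2.2. Let $\kappa$ be sufficiently small and let $\Gamma$ be a connected subset of $Z(\kappa)$.

(1) If $\Gamma$ contains a point with $|s|=5/2$, then each point of $\Gamma$ with $y\le0$ satisfies $\|z-z^m\|\le1/4$ for some $m\in Z$.

(2) Suppose that $\Gamma$ contains points with $s=-5/2$ and with $s=5/2$. Let $m\ge1$ be such that $\kappa(\|z^j\|+C)\le\epsilon$ for $j=0,\ldots,m$. Then $\Gamma$ contains a point with $s=0$, $y\le-1$ and $\|z-z^m\|\le2\epsilon$.

Proof. We have $F_y=-1$ for $y\ge3$ and $F_y=1$ for $y\le-5$. So on $Z(\kappa)$ we have $-5<y<3$ and $|g|\le2\epsilon$. In particular $\max(|y|,|s|)\ge2-2\epsilon$. Hence $Z(\kappa)$ is the union of its closed subsets

$$Z'=\{y\le-1\text{ or }|s|\ge1\},\qquad Z''=\{y\ge1\text{ and }|s|\le1\},$$

which meet only where $s=\pm1$. We note four facts about points of $Z(\kappa)$.

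(a) If $y\le-7/2$, then $\|z-z^0\|\le2\epsilon$. Indeed the corresponding coordinates of $\langle z-z^0\rangle_1$ and $\kappa'(z-z^0)$ have the same sign, and $\kappa\|z^0\|\le\epsilon$.

(b) If $-7/2\le y\le-5/2$, then $\|z-z^0\|\le1/8$, because the first two terms in (4.2.1) are at most $-1/2$.

(c) If $|s|=5/2$, then $\|z-z^0\|\le2\epsilon$. Here the last two terms in (4.2.1) are at most $-1/2$, so that $|y+4|\le2\epsilon$ and (a) applies.

(d) No point of $Z'$ has $s=0$ and $\|z-z^0\|\le2\epsilon$, since the third term would exceed $1/2$.

Put $\hat z=z$ on $Z'$ and $\hat z=\Psi_s^{-1}(z)$ on $Z''$. By (a), (b) and $B\circ\Psi^{-1}=B$, we have $F_z=B(\hat z)$ on both sets. Therefore

$$\|B(\hat z)-\kappa'z\|\le\epsilon. \tag{4.2.2}$$

To prove (1), consider the distance from $\hat z$ to $\{z^m\mid m\in Z\}$, truncated at $1/3$. By Lemma 4.2.1 (2) its two definitions agree on $Z'\cap Z''$, so it is continuous on $Z(\kappa)$. It takes no value in $(1/4,1/3)$, for there $B(\hat z)=-\mathbf e$ and $z_1\ge-C$, contrary to (4.2.2). By (c) it is at most $1/4$ on all of $\Gamma$. Since the points with $y\le0$ lie in $Z'$, this proves (1).

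To prove (2), say that a point of $Z'$ or $Z''$ has index $j\in\{0,\ldots,m\}$ in that set if $\|\hat z-z^j\|\le1/8$. For such a point (4.2.2) gives $\|\hat z-z^j\|\le2\epsilon$. The points of index $j$ thus form an open and closed subset of $Z'$, and likewise of $Z''$.

Let $U''$ be the set of points of $Z''$ with index $0,\ldots,m-1$. Let $U'$ be the set of points of $Z'$ with index $0,\ldots,m$, where we require $s\le0$ for index 0 and $s\ge0$ for index $m$. On $Z'\cap Z''$ the two indices are equal when $s=-1$, and the index in $Z'$ is larger by one when $s=1$. So $U'$ and $U''$ have the same intersection with $Z'\cap Z''$.

It follows, using (d), that each boundary point of $U'\cup U''$ in $Z(\kappa)$ is a point of $Z'$ with index $m$ and $s=0$. By (c), the points of $\Gamma$ with $s=-5/2$ lie in $U'\cup U''$ and those with $s=5/2$ do not. Hence $\Gamma$ contains a boundary point. □

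## 5. Descents And Limits Of The Path

In this section we add one last variable, which turns the halting of the machine into a descent to level 0.

Fix a machine $\mathcal M$. We take $D=2d+1$ and $\zeta=(z,y)$. Let $(F_1,\ldots,F_D)$ be $(F_z,F_y)$ multiplied by a continuous function of $s$ which equals 1 for $|s|\le5/2$ and 0 for $|s|\ge3$. By Lemma 4.2.1 (1) and the periodicity of $B$, this is given by a continuous function on $Y$. Choose a continuous $F_0:Y\to[-1,1]$ such that

$$F_0=1\quad\text{if}\quad s=0,\ \ y\le-1,\ \ |z_2|\le\tfrac18,\ \ \tfrac34\le\vartheta\le\tfrac54, \tag{5.1}$$

$$F_0=-1\quad\text{unless}\quad|s|\le1,\ \ y\le0,\ \ |z_2|\le\tfrac14,\ \ \tfrac12\le\vartheta\le2. \tag{5.2}$$

Apply Lemma 4.1.1 with $\epsilon/2$. Dividing (4.1.3) by $\Lambda\mu$ and using (4.1.2), we see that

$$(z,y,s)\in Z(C\sqrt h)\quad\text{at each solution with }|s|\le5/2\text{ in a working slab}. \tag{5.3}$$

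Here $\kappa'=kh/(\Lambda\mu)$. We now fix $l_0$, large enough for Lemma 4.2.2 to apply.

The last variable is $w\in[-2,2]$, with component

$$(w-1)^2-\Theta,\quad\text{where}\quad\Theta=\tfrac18(q_1+q_2+x_\gamma)-c_*\Lambda G_0.$$

The rational constant $c_*>0$ is chosen so small that

$$c_*|\Lambda G_0|<\tfrac18\big(h_{l_0}/(rp)\big)^2\quad\text{on }K, \tag{5.4}$$

and that at all solutions

$$c_*[\Lambda G_0]\le\tfrac18h^{1/4},\qquad c_*\big([\Lambda G_0]-\Lambda G_0\big)<\tfrac18\big(h/(rp)\big)^2. \tag{5.5}$$

This is possible by (4.1.2) and Lemma 2.2 (1). The quadratic map $f$ is now complete. Apart from the chain, it depends only on $r$ and $\mathcal M$.

LEMMA 5.1. Let $\lambda=2^{-i}$ with an integer $i\ge2$, and let $E=16^i$.

(1) The stationary points of $f$ differ only in $w$, which takes the values $1\pm\sqrt{\gamma/8}$ and $2$. They are nondegenerate if $\gamma>0$.

(2) If the path contains a point with $w=1$ at height $t$, then this point lies on an arc of the second kind. Moreover $\mathcal M$ halts within $3r^t$ steps on some input $e\in[E/2,2E]$ with $e\le3r^t$.

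(3) There is $c_0>0$ such that, if $\mathcal M$ halts on input $E$ within $N$ steps and $\gamma\le c_0(E+N)^{-2}$, then the path passes through a point with $w=1$, later returns to level 0, and converges to the stationary point with $w=2$.

Proof. (1) At a stationary point, $q_1=q_2=0$ and $\delta=\gamma^{16}$. Hence $\Lambda_1=\Lambda_2=\Lambda=0$, and so $\xi=0$. By Lemma 4.1.1 (1) and (2), all roots vanish and all copies are determined and interior. Finally $\Theta=\gamma/8$, which gives the values of $w$.

Let $\gamma>0$. The component of each root is then $-\delta\neq0$, and the component of $w$ is positive at $w=2$. Since $\Lambda=0$, the Jacobian matrix in the interior variables is triangular. Its diagonal entries are $-1$ and, when $w$ is interior, $2(w-1)\neq0$.

(2) At a point with $w=1$ we have $[(w-1)^2]=0$, since 1 belongs to every grid. So the component of $w$ in $[f]$ is $-[\Theta]$. As $w$ is not at its lower bound, $[\Theta]\le0$.

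Suppose the point lies on an arc of the first kind. Then $\theta\ge1/2$, so the clock and the chain have the same values as at a solution on level 0. Now (5.4) gives $[\Theta]>0$, a contradiction. Thus the point lies on an arc of the second kind, where

$$[\Theta]=\tfrac18(\beta^2h^2+x_\gamma)-c_*[\Lambda G_0]. \tag{5.6}$$

By (5.4) we must have $l\ge l_0$. By the first inequality of (5.5) we have $\gamma\le x_\gamma\le h^{1/4}$, so the slab is a working slab. By the second, $G_0>0$. Hence $F_0>-1$, and the four conditions in (5.2) hold with $\vartheta=z_1^+/E$.

The arc began on level 0, where $s=-4$. Follow it backwards from our point until $|s|=5/2$ for the first time. This part of the arc meets no level, so it stays in the same slab and (5.3) applies to it. By Lemma 4.2.2 (1), our point has $\|z-z^m\|\le1/4$ for some $m$.

Since $z^m$ is integral, $z_2^m=0$ and $z_1^m\in[E/2,2E]$. Also $\|z^m\|\le2/h+1/4\le3r^t$. Lemma 4.2.1 (3) completes the proof of (2).

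(3) Choose $l$ with $c_0(E+N)^{-2}\le h<rc_0(E+N)^{-2}$. Then $\gamma\le h$, and slab $l$ is a working slab if $c_0$ is small.

The last arc of the path consists of solutions and meets all levels. By Lemma 3.2 it contains an arc in slab $l$ on which $|s|\le5/2$ and $s$ takes both values $\pm5/2$. Let $m$ be given by Lemma 4.2.1 (4) for the input $E$. For small $c_0$, the hypothesis of Lemma 4.2.2 (2) holds with $\kappa=C\sqrt h$. So the arc contains a point satisfying (5.1).

At this point $G_0\ge\mu/2$. By (4.1.2) and (5.6),

$$[\Theta]\le O(h)-c\sqrt h<0$$

when $c_0$ is small. The component of $w$ is positive there, and hence $w=2$.

By (5.4) and (5.6) we have $[\Theta]<1/4$ at every solution. So every solution has either $|w-1|<1/2$ or $w=2$. It follows that $w=2$ on the whole last arc, which gives the limit. The path starts with $w=0$, so it passes through $w=1$. By (2) this happens on an earlier arc of the second kind, and the path returns to level 0 afterwards. □

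We can now prove the main theorems. We use two standard facts on counter machines [8,15]. They can simulate every Turing machine. Moreover, a halting computation of a fixed Turing machine that uses $S$ tape cells, including the input, is simulated in $2^{O(S)}$ steps.

THEOREM 5.2. Let $r\ge2$ and let $W$ be a recursively enumerable set of integers $i\ge2$. There are $n$ and a quadratic map with rational coefficients on $[-2,2]^n$ such that the maps $f^i$, $i\ge2$, obtained by adding $2^{-i}$ to one fixed component, have the following properties. Each $f^i$ has exactly two stationary points, with last coordinates 1 and 2. For every $T$ satisfying the Assumption,

(1) if $i\notin W$, the path never returns to level 0 and converges to the first point,

(2) if $i\in W$, the path returns to level 0 and converges to the second point.

If $W$ is not recursive, then no algorithm decides from $i$ whether the path returns to level 0 or which point is its limit. In that case no computable function of $i$ bounds the heights reached before a return to level 0.

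Proof. Let $\mathcal M$ on input $e\ge1$ compute $i=\lfloor\log_{16}(2e)\rfloor$ and halt if and only if $i\in W$. All inputs in $[16^i/2,\,2\cdot16^i]$ give the same $i$. Let $x_\lambda$ and $x_\gamma$ be copies of the constants $2^{-i}$ and 0. Lemma 5.1 (1) and (3) give the stationary points and statement (2).

Let $i\notin W$. By Lemma 5.1 (2), $w<1$ on the whole path, so the path converges to the first point. Suppose that it returns to level 0. Then so does the path of a sufficiently small perturbation of $f^i$ by a constant vector, as described after Theorem 2.1. That path has $w<1$ up to its return and has no self-intersections. Hence the perturbed map has two distinct solutions on level 0 with $w<1$.

However, at its solutions on level 0 the value $[q_0]$ is negative and bounded away from zero, while $\delta$ is arbitrarily small. So $\Lambda_1=\Lambda_2=\Lambda=0$. Since $\Lambda=0$ defines a facet of $K$, all $[\Lambda G_j]$ vanish, and this determines $\xi$. On a level, $[u^2]$ depends on $u$ alone. By Lemma 4.1.1 (1), the component of each remaining variable therefore depends only on that variable and earlier ones. It is strictly decreasing in that variable, where for $w$ we restrict to $w\le1$. Thus there is at most one solution with $w<1$, a contradiction. This proves (1).

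Finally, suppose that a computable function $b(i)$ bounds the heights reached before a return. By Lemma 5.1 (2) and (3), $i\in W$ if and only if $\mathcal M$ halts within $3r^{b(i)}$ steps on some input in $[16^i/2,\,2\cdot16^i]$. Then $W$ is recursive. □

The stationary points in Theorem 5.2 are degenerate. The next theorem shows how much of the difficulty remains for nondegenerate ones.

THEOREM 5.3. Let $r\ge2$ and let $\mathcal L$ be a set of binary words $\sigma$ decidable in space $O(2^{|\sigma|})$. From $\sigma$ one can compute in polynomial time a quadratic map with rational coefficients in $n=|\sigma|+O(1)$ variables with the following properties. It has exactly three stationary points, all nondegenerate. For every $T$ satisfying the Assumption,

(1) if $\sigma\notin\mathcal L$, the path converges to a point with last coordinate less than 1,

(2) if $\sigma\in\mathcal L$, the path reaches a height of at least $c\,2^n$, then returns to level 0, and converges to a point with last coordinate 2.

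Consequently, computing the limit of the path within $1/3$ for such maps is EXPSPACE-hard, and it cannot be done in polynomial space.

Proof. Let $i(\sigma)$ be the integer whose binary expansion is $10$ followed by $\sigma$. Let $\mathcal M$ on input $e\ge1$ compute $i=\lfloor\log_{16}(2e)\rfloor$, and halt if and only if $i=i(\sigma)$ for some $\sigma\in\mathcal L$. Since $i(\sigma)\ge2^{|\sigma|}$, a Turing machine does this in space $O(i)$. So we may assume that $\mathcal M$ takes at most $N=2^{O(i)}$ steps when it halts.

Given $\sigma$, begin the chain with the constant $1/4$. For each digit of $\sigma$, append a copy of $u^2$ if the digit is 0 and of $u^2/2$ if it is 1, where $u$ is the last member. The result is $x_\lambda$, with $\lambda=2^{-i(\sigma)}$. A fixed number of further squarings gives $x_\gamma$ with

$$0<\gamma\le c_0\big(16^{i(\sigma)}+N\big)^{-2}.$$

The rest of the map does not depend on $\sigma$. Lemma 5.1 now gives the stationary points and statements (1) and (2), since the height $t$ in Lemma 5.1 (2) satisfies $3r^t\ge16^{i(\sigma)}/2$.

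By padding, $\mathcal L$ can be chosen EXPSPACE-complete. By the space hierarchy theorem it is then not decidable in polynomial space. □

The proofs use the triangulation through the random vertex of Lemma 2.2. Such a vertex is also available in the implementation of [4, Section 4], where the weights in its linear system form a probability distribution on the vertices of two consecutive levels. Suppose that these vertices are grid points and that the cells used between levels $l$ and $l+1$ lie in cubes of the grid $h_lZ^n$. Then the same arguments apply to that implementation, as long as it follows the path without restarting. We make no claim about restarts, varying refinement factors, or vertices off the grid.

Theorem 5.2 bears on the proposal in [4] to restart when the path descends. Even for quadratic maps, one cannot compute in advance a height beyond which the path will no longer need its lowest level.
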